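\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\renewcommand{\le}{\leqslant}
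\renewcommand{\ge}{\geqslant}

\title[Multipoint approximation in high dimension]{Multipoint approximation of gapped eigenvalue problems without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multipoint methods approximate an eigenmode by combining those already known at other values of the parameters. We determine how many must be known in the worst case, for Hamiltonians which are affine in $d$ parameters and uniformly gapped on a convex set. For a simple eigenvalue with gap $\gamma$, perturbations of norm at most $L\ge\gamma$, and accuracy $\ep$, this number is $\binom{d+m}{d}$, where $m$ is of order $\Lambda(\min(\Lambda,\sqrt d)+\log(1/\ep))$ with absolute constants. Here $\Lambda=L/\gamma$ in general and $\Lambda=\sqrt{L/\gamma}$ for ground states. At fixed $L/\gamma$ and $\ep$ the number is therefore polynomial in $d$, whereas standard perturbation theory can need exponentially many expansion points in order to converge. The upper bound extends to the $k$ lowest eigenvalues and to form-bounded perturbations.
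\end{abstract}

\maketitle

\section{Introduction}

In quantum chemistry, nuclear physics and condensed matter physics, one often has to solve the same eigenvalue problem for a great many values of its parameters. We consider the family of Hamiltonians
\[
H(t):=H^0+G(t),\qquad G(t):=\sum_{i=1}^d t_iG_i,\qquad t\in K\subset\R^d,
\]
where $K$ is convex, and the density matrix $P(t)$ of a part of the spectrum which stays at distance $\gamma$ from the rest. Standard perturbation theory~\cite{Kato} expands $P$ around a single point. Prompted by the extrapolation schemes of~\cite{Pol20,Pol21}, Dusson, Garrigue and Stamm~\cite{DGS} introduced a multipoint expansion, whose leading term is
\begin{equation}\label{eq:ansatz}
P(t)\simeq\sum_{j=1}^n\alpha_jP(t_j),\qquad\text{where}\quad\sum_{j=1}^n\alpha_j=1,\quad\sum_{j=1}^n\alpha_jt_j=t.
\end{equation}
They proved that it gains one order over the standard expansion when the known Hamiltonians are close to one another. This leaves a global question open. How many eigenmodes must be known for~\eqref{eq:ansatz} to be accurate on all of $K$, and how much is gained by using them together?

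The same question arises for the reduced basis method, also called eigenvector continuation~\cite{Frame}, in which $H(t)$ is diagonalized on the span of the known eigenvectors. Small bases have been observed to suffice with more than ten parameters~\cite{Konig}, and for spin systems of increasing size~\cite{Herbst}. The estimates that we know of are of three kinds. Local ones, around a point, are given in~\cite{GS,SZ,DML}. Exponential rates for one parameter, or for a fixed number of them, are given in~\cite{SK,HN,Sri}. They rest on the holomorphy of $P$ in a neighborhood of $K$, whose size is bounded from below using the gap. The usual way to exploit such a neighborhood is to cover $K$ by small balls, see~\cite{OR}, and this costs a factor exponential in $d$. Finally, rates which do not depend on $d$ are known when the parameters have decaying importance~\cite{AS,CD,LZ}. In a different direction, local observables of gapped lattice systems with many parameters can be learned efficiently on average~\cite{Huang}.

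In this article we answer the question in the worst case, uniformly in $d$, in the gap and in the accuracy $\ep$, with no assumption of smallness, decay or locality. Let $L:=\max_K\|G(t)\|\ge\gamma$. Take $\Lambda$ of order $L/\gamma$ for a simple eigenvalue anywhere in the spectrum, and of order $\sqrt{L/\gamma}$ for the ground state. We show that the number of points which is sufficient, and for some families necessary, is the dimension of the space of polynomials in $d$ variables whose degree is, up to absolute constants,
\begin{equation}\label{eq:q}
q:=\Lambda\Big(\min(\Lambda,\sqrt d)+\log\frac1\ep\Big).
\end{equation}
Once $d\ge\Lambda^2$, this degree stops growing, so the number of points is polynomial in $d$. By contrast, covering $K$ with domains of convergence of the standard series can require $e^{d/15}$ points already for $L=\gamma$. For the $k$ lowest eigenvalues, $\Lambda$ can be defined from their sum alone, which allows unbounded perturbations, and the reduced basis method attains the upper bound without any careful choice of points.

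Analytic continuation along rays would also avoid a covering, but the usual estimates then give a degree exponential in $L/\gamma$. We instead carry the eigenvector along each ray with a product of preconditioned Chebyshev filters. This product is a polynomial in $t$ and in a few auxiliary variables, and it can be used on regions which are $\sqrt d$ times wider than the perturbative ones. Several ingredients come from elsewhere. Following an eigenvector by successive filters is the eigenpath traversal of quantum computing~\cite{BKS,LT}, and the square root of the gap appears in the bound of~\cite{CXS} on the length of a path of ground states. Widths of affine source problems are bounded by counting monomials in~\cite{BC}. Our covering lemma is a version for functions of the economical coverings by caps and Macbeath regions of~\cite{NNR,AFM}. The passage from subspaces to known solutions follows~\cite{DPW}.

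Section~\ref{sec:setting} gives the assumptions and the cost of standard perturbation theory. The main results are stated in Section~\ref{sec:main}, and Section~\ref{sec:examples} describes the families showing that they are optimal. The proofs are gathered in Section~\ref{sec:proofs}.

\section{Mathematical setting}\label{sec:setting}

\subsection{Hamiltonians}

Let $\cH$ be a separable complex Hilbert space, of finite or infinite dimension, and let $H^0$ be self-adjoint on $\cH$. Let $K\subset\R^d$ be compact and convex, with $0\in K$. For instance, the convex hull of $d+1$ Hamiltonians corresponds to a simplex. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $v_d$ for the volume of the Euclidean unit ball. The letters $C$ and $c$ denote positive \emph{absolute} constants, which may change from line to line. For $m\ge0$ we set
\[
\cN(m):=\binom{d+\lfloor m\rfloor}{d},
\]
the number of monomials of degree at most $m$ in $d$ variables.

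\subsection{Gap assumptions}

We fix $\gamma>0$ and $\Lambda\ge1$, and work under either of the following assumptions.

\begin{assumption}[Lowest eigenvalues]\label{A}
The operator $H^0$ is bounded from below, and the $G_i$'s are symmetric forms with relative form bound zero. Let $\lambda^1(t)\le\lambda^2(t)\le\cdots$ be the min-max levels of $H(t)$, let $1\le k<\dim\cH$, and set $E(t):=\sum_{j=1}^k\lambda^j(t)$ for $t\in\R^d$. For all $t\in K$,
\begin{equation}\label{eq:A}
\lambda^{k+1}(t)-\lambda^k(t)\ge\gamma,\qquad 2E(0)-E(2t)-E(-2t)\le\Lambda^2\gamma.
\end{equation}
We denote by $P(t)$ the spectral projection of the $k$ lowest eigenvalues.
\end{assumption}

\begin{assumption}[Isolated eigenvalue]\label{B}
The $G_i$'s are bounded and self-adjoint. For $t\in K$, the operator $H(t)$ has a simple eigenvalue $E(t)$, continuous in $t$ and at distance at least $\gamma$ from the rest of the spectrum, and $2\|G(t)\|\le\Lambda\gamma$. We denote by $P(t)$ the spectral projection of $E(t)$.
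\end{assumption}

The second condition in~\eqref{eq:A} holds if $4k\|G(t)\|\le\Lambda^2\gamma$. Since $E$ is concave, it is enough to check it at the extreme points of $K$. No gap is required outside $K$. Unlike in~\cite{DGS}, the targeted eigenvalues need not stay inside one fixed contour.

\subsection{Reduced basis approximation}

Under Assumption~\ref{A}, given $t_1,\dots,t_n\in K$, we restrict the quadratic form of $H(t)$ to $W_n:=\sum_{j=1}^n\Ran P(t_j)$. We denote by $E_n(t)\ge E(t)$ the sum of the $k$ lowest eigenvalues of this restriction, and by $P_n(t)$ the projection onto $k$ corresponding eigenvectors. The energy controls the density matrix since, by~\eqref{eq:bath} below,
\[
\|P_n(t)-P(t)\|_2^2\le2\big(E_n(t)-E(t)\big)/\gamma.
\]

\subsection{Standard perturbation theory}

Let $n_{\rm std}$ be the smallest number of points of $K$ such that, for each $t\in K$, the Taylor series of $s\mapsto P(x+s(t-x))$ at $0$ converges at $s=1$ for one of these points $x$.

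\begin{proposition}[Cost of standard perturbation theory]\label{prop:std}
Under Assumption~\ref{A} with $k=1$, or under Assumption~\ref{B}, we have $n_{\rm std}\le(C\Lambda)^d$. In both cases, for all $d$ and $\Lambda$, there is a family with $n_{\rm std}\ge(c\Lambda)^d$. Moreover, the matrices
\begin{equation}\label{eq:arrow}
H(t)=\begin{pmatrix}0&t^{T}\\ t&1_d\end{pmatrix},\qquad|t|\le1,
\end{equation}
satisfy both assumptions with $k=\gamma=1$ and $\Lambda=2$, and have $n_{\rm std}\ge e^{d/15}$.
\end{proposition}

\section{Main results}\label{sec:main}

From now on $0<\ep\le1/4$, and $q$ is given by~\eqref{eq:q}.

\subsection{Multipoint approximation}

\begin{theorem}[Global multipoint approximation]\label{thm:main}
Under Assumption~\ref{A} or~\ref{B}, there exist $t_1,\dots,t_n\in K$ with
\[
\boxed{\,n\le\cN(Cq)\,}
\]
such that for every $t\in K$ there is $\alpha\in\R^n$ satisfying
\[
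\sum_{j=1}^n\alpha_j=1,\qquad\sum_{j=1}^n\alpha_jt_j=t,\qquad\Big\|P(t)-\sum_{j=1}^n\alpha_jP(t_j)\Big\|_2\le\ep.
\]
\end{theorem}

\begin{remark}[Two regimes]
The bound gives
\[
n\le(d+1)^{C(\Lambda^2+\Lambda\log(1/\ep))}\quad\text{if }d\ge\Lambda^2,\qquad
n\le\Big(\frac{C\Lambda}{\sqrt d}+\frac{C\Lambda}{d}\log\frac1\ep\Big)^d\quad\text{if }d\le\Lambda^2.
\]
In the second regime and at fixed $\ep$, the gain over Proposition~\ref{prop:std} is still a factor $d^{d/2}$, up to a factor exponential in $d$. For the ground state of $N$ spins with a gap of order one and $\|G(t)\|=O(N)$, we can take $\Lambda=O(\sqrt N)$, whatever the range of the interactions.
\end{remark}

\begin{remark}[Nature of the weights]
The approximation is the zeroth order of~\cite{DGS} and uses no resolvent. However, the points and the weights depend on the family, and we do not bound the size of the weights. The next subsection gives a constructive statement.
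\end{remark}

\subsection{Choice of the points}

\begin{theorem}[Enrichment in any order]\label{thm:ritz}
Under Assumption~\ref{A}, let $t_1,\dots,t_n\in K$ be any sequence such that
\[
E_{j-1}(t_j)-E(t_j)>\gamma\ep^2,\qquad 2\le j\le n.
\]
Then $n\le\cN(Cq)$.
\end{theorem}

Thus, adding points at which the reduced basis is not yet accurate gives the accuracy $\gamma\ep^2$ on all of $K$ after at most $\cN(Cq)$ steps, however these points are found. Along a trajectory in $K$ of any length, the basis needs to be enriched at most $\cN(Cq)$ times. One can also avoid testing the error altogether.

\begin{corollary}[Random points]\label{cor:random}
Under Assumption~\ref{A}, let $t_1,\dots,t_n,t$ be independent, with a common arbitrary law on $K$. Then $E_n(t)-E(t)\le\gamma\ep^2$ with probability at least $1-\cN(Cq)/n$.
\end{corollary}

\subsection{Optimality}

\begin{theorem}[Lower bound]\label{thm:lower}
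For all $d\ge1$, $\Lambda\ge1$ and $0<\ep\le1/4$, there exist
\begin{itemize}
\item a family of bounded operators satisfying Assumption~\ref{A} with $k=1$, and such that $4\|G(t)\|\le\Lambda^2\gamma$ on $K$,
\item a family satisfying Assumption~\ref{B},
\end{itemize}
for which $K$ is a Euclidean ball and the following holds. If a subspace $U\subset\cH$ is within distance $\ep$ of the unit vectors of $\Ran P(t)$ for all $t\in K$, then $\dim U\ge\cN(cq)$.
\end{theorem}

Applying the operator $P(t)-\sum_j\alpha_jP(t_j)$ to the eigenvector shows that, in Theorem~\ref{thm:main}, the space $\sum_j\Ran P(t_j)$ is such a subspace. So is $W_n$ when $E_n-E\le\gamma\ep^2$ on $K$. The degree $q$ is therefore optimal in Theorems~\ref{thm:main} and~\ref{thm:ritz}. It cannot be improved in the worst case by storing derivatives, excited states or any other vectors.

\begin{remark}[Role of the convex hull]
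The gap has to be assumed between the points of interest, as is done in~\cite{DGS}. There are $n\ge e^{d/8}$ unit vectors $u_j\in\R^d$ with $u_i\cdot u_j\le1/2$ for $i\ne j$, see~\eqref{eq:cap}. On the set $\{u_1,\dots,u_n\}$, the matrices $H(t)=\operatorname{diag}(-t\cdot u_j)_{j=1}^n$ have norm one and a gap of at least $1/2$ above the ground state. Their ground states are orthonormal, so they require a subspace of dimension at least $(1-\ep^2)e^{d/8}$.
\end{remark}

\section{Extremal examples}\label{sec:examples}

Let $B:\cH\to\CC^d\otimes\cH$ be closed and densely defined, and set $B_t\vp:=B\vp-t\otimes\vp$. We call $B$ a \emph{model of length} $\sigma>0$ if for every $t\in\R^d$ with $|t|\le1$ there is a unit vector $\vp_t$ such that
\begin{equation}\label{eq:model}
B_t\vp_t=0,\qquad\|B_t\vp\|\ge\|\vp\|/\sigma\quad\text{for all }\vp\in D(B),\ \vp\perp\vp_t.
\end{equation}

\subsection{Gaussian and exponential models}

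Let $\mu$ be a probability measure on $\R^d$ whose density is locally bounded from below by positive constants. We take $\cH=L^2(\mu)$ and $\vp_t(x)=e^{it\cdot x}$. We let $B$ be the closure of $-i\nabla$, first defined on the bounded $C^1$ functions with bounded gradient. In the \emph{Gaussian model}, $\mu$ is the centered Gaussian law with covariance $\sigma^21_d$. In the \emph{exponential model}, $\mu$ is the law of $R\omega$, where $\omega$ is uniform on the unit sphere and $R$ is an independent exponential variable of mean $\sigma/2$.

\subsection{Fock model}

We take $\cH=\bigoplus_{n\ge0}(\CC^d)^{\otimes n}=\CC\oplus(\CC^d\otimes\cH)$ and $\theta=\sigma/(1+\sigma)$. We let $B$ be $\theta^{-1}$ times the projection onto the second summand, and
\[
\vp_t=(1-\theta^2|t|^2)^{1/2}\bigoplus_{n\ge0}(\theta t)^{\otimes n}.
\]

\begin{lemma}\label{lem:models}
These three operators are models of length $\sigma$.
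\end{lemma}

The Gaussian model accounts for the first term in~\eqref{eq:q}. The second term comes from the exponential model when $d$ is small, and from the Fock model when $d$ is large.

\subsection{From models to Hamiltonians}

\begin{lemma}\label{lem:ham}
Each model of length $\sigma=\Lambda/72$ yields a family of each of the two kinds listed in Theorem~\ref{thm:lower}, with the following property. If the normalized eigenvectors are within distance $\ep$ of a subspace of dimension $n$, then the $\vp_t$, $|t|\le1$, are within distance $\sqrt2\,\ep$ of a subspace of dimension at most $n$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

We write $\ell:=\log(1/\ep)>1$. The upper bounds increase with $d$, so in proving them we may assume that $K$ spans $\R^d$.

\subsection{Preliminaries}

Under Assumption~\ref{A}, let $t\in K$, and let $0\le\Gamma\le1$ have trace $k$ and finite energy. Dropping the argument $t$, we have
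\begin{equation}\label{eq:bath}
\|\Gamma-P\|_2^2\le2\tr(1-P)\Gamma\le\frac2\gamma\big(\tr H\Gamma-E\big).
\end{equation}
The first inequality follows from $\tr\Gamma^2\le k$, and the second from
\[
\tr H\Gamma-E=\tr(H-\lambda^k)(1-P)\Gamma+\tr(\lambda^k-H)P(1-\Gamma).
\]

We reduce to a simple eigenvalue by passing to $\bigwedge^k\cH$. There, let $\widehat H(t)$ and $\widehat G(t)$ be the sums of the copies of $H(t)$ and $G(t)$ acting on each factor. We have $\inf\sigma(\widehat H(t))=E(t)$ for all $t\in\R^d$. For $t\in K$, this is a simple eigenvalue with gap at least $\gamma$, whose unit eigenvector $\psi_t$ is the Slater determinant of $\Ran P(t)$. We set
\[
\Gamma(\vp,\vp'):=k\tr_{2,\dots,k}|\vp\rangle\langle\vp'|,\qquad\Gamma_\vp:=\Gamma(\vp,\vp)/\|\vp\|^2.
\]
Then $0\le\Gamma_\vp\le1$, $\tr\Gamma_\vp=k$ and $\Gamma_{\psi_t}=P(t)$, and $\tr H(t)\Gamma_\vp$ is the Rayleigh quotient of $\widehat H(t)$ at $\vp$. Under Assumption~\ref{B} we use the same notation with $k=1$, and $\psi_t$ is a unit eigenvector for $E(t)$.

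For integers $m,b\ge1$, we have
\begin{equation}\label{eq:absorb}
b^{\min(d,m)}\cN(m)\le\cN(2bm),\qquad(d+1)\,\cN(m)\le\cN(3m).
\end{equation}
Indeed, $\cN(m)=\prod_{i=1}^d\frac{i+m}i$, while $\frac{i+2bm}{i+m}\ge b$ for $i\le m$, and $\frac{i+3m}{i+m}\ge\frac{i+1}i$ for all $i$.

The next lemma is a variant of the determinant argument of~\cite{DPW}.

\begin{lemma}\label{lem:det}
Let $R,N\ge1$, with $N$ an integer, and $0<\theta\le1$. Let $f_1,\dots,f_n$ be vectors of norm at most $R$ in a Hilbert space, all within distance $\theta^2/2$ of a subspace of dimension at most $N$. If $\dist(f_j,\Span(f_i)_{i<j})>\theta$ for all $j$, then $n<rN$, where $r:=\lceil4+2\log_2R\rceil$.
\end{lemma}

\begin{proof}
Otherwise we may assume that $n=rN$. The Gram determinant is larger than $\theta^{2n}$. The sum of the $N$ largest eigenvalues of the Gram matrix is at most $nR^2$. By the Eckart--Young theorem, the sum of the others is at most $n\theta^4/4$. The arithmetic-geometric mean inequality on each group gives
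\[
\theta^{2r}<rR^2\Big(\frac r{r-1}\frac{\theta^4}4\Big)^{r-1}\le erR^24^{1-r}\theta^{2r}\le2eR^22^{-r}\theta^{2r}<\theta^{2r},
\]
which is absurd.
\end{proof}

\subsection{Covering by cells}

Let $1\le\Lambda_0\le\Lambda$ and $\rho\ge2$. A \emph{$(\Lambda_0,\rho)$-cell} is a compact convex set $Z\subset K$, with a center $x\in Z$, such that whenever $x+h\in Z$,
\begin{align*}
2E(x)-E(x+\rho h)-E(x-\rho h)&\le\tau:=\Lambda_0^2\gamma&&\text{under Assumption~\ref{A}},\\
\rho\|G(h)\|&\le\tau:=\Lambda_0\gamma&&\text{under Assumption~\ref{B}}.
\end{align*}
In particular, $K$ itself is a $(\Lambda,2)$-cell.

\begin{lemma}\label{lem:cover}
The set $K$ is a union of at most $(C\rho\Lambda/\Lambda_0)^d$ such cells.
\end{lemma}

We use three classical theorems of convex geometry, see~\cite{AGM}. Let $D\subset\R^d$ be a symmetric convex body with polar $D^\circ$, and let $\Sigma$ be any convex body. The Bourgain--Milman inequality states that $|D||D^\circ|\ge c^dv_d^2$. By Milman's theorem, after a linear change of coordinates, both $D$ and $D^\circ$ can be covered by $C^d$ Euclidean unit balls. The Rogers--Shephard inequality gives $|\Sigma-\Sigma|\le4^d|\Sigma|$.

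\begin{proof}
Let $D$ be the convex hull of $K\cup(-K)$, and $\|\cdot\|_D$ its norm. Under Assumption~\ref{B}, a maximal $r$-separated subset of $K$ for this norm, with $r=2\Lambda_0/(\rho\Lambda)\le1$, has at most $(3/r)^d$ points $x$. The sets $K\cap(x+rD)$ are the desired cells.

Consider now Assumption~\ref{A}. We choose Milman's coordinates, so that $|2D+8D^\circ|\le C^dv_d$, and the unit of energy such that $\Lambda^2\gamma=1$. Then $\tau=(\Lambda_0/\Lambda)^2\le1$. Subtracting an affine function, we may assume that $E\le E(0)=0$. By~\eqref{eq:A} and concavity, $E\ge-1$ on $2D$. The convex function $f:=-E+\tau\|\cdot\|_D$ thus satisfies $0\le f\le3$ on $2D$. Define the symmetric convex bodies
\[
M(x):=\{h:f(x+h)+f(x-h)-2f(x)\le\tau\}.
\]
The term $\tau\|\cdot\|_D$ ensures that $M(x)\subset(\|x\|_D+\frac12)D$.

\smallskip\noindent\emph{Step 1: nearby bodies are comparable.} We claim that
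\begin{equation}\label{eq:engulf}
z\in x+\tfrac14M(x)\quad\Longrightarrow\quad\tfrac14M(x)\subset M(z)\subset2M(x).
\end{equation}
Let $g\ge0$ be the function $f(x+\cdot)$ minus a supporting affine function at $0$, and let $w=z-x$. Then $g\le s\tau$ on $sM(x)$ for $0\le s\le1$. If $h\in\frac14M(x)$, we get $g(w+h)+g(w-h)\le\tau$, which proves the first inclusion. If $h\in M(z)$, then $g(w+h)+g(w-h)\le\tau+2g(w)\le\frac32\tau$. By convexity, $g(h/2)+g(-h/2)\le\frac34\tau+g(-w)\le\tau$, which proves the second.

\smallskip\noindent\emph{Step 2: volumes in phase space.} Define
\[
\Sigma(z):=\{p:f(y)\ge f(z)+p\cdot(y-z)-\tau\ \text{ for all }y\},\qquad\Omega:=\{(z,p):z\in\tfrac32D,\ p\in\Sigma(z)\}.
\]
For $(z,p)\in\Omega$, taking $y\in z+\frac12D$ shows that $p\in8D^\circ$. Any two points of $\Omega$ satisfy $(z-z')\cdot(p-p')\ge-2\tau$. If $z+p=z'+p'$, this reads $|z-z'|^2\le2\tau$. Integrating in the variables $z$ and $z+p$, we obtain
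\begin{equation}\label{eq:up}
|\Omega|\le(2\tau)^{d/2}v_d\,|2D+8D^\circ|\le(C\sqrt\tau)^dv_d^2.
\end{equation}

The support function of $\Sigma(z)$ at $h$ is $\inf_{s>0}(f(z+sh)-f(z)+\tau)/s$, see~\cite[Section 23]{Rock}. Let $g\ge0$ now be $f(z+\cdot)$ minus a supporting affine function at $0$, and let $h\in\partial M(z)$, so that $g(h)+g(-h)=\tau$. Treating $s\le1$ and $s\ge1$ separately, we see that $(g(\pm sh)+\tau)/s\ge g(\pm h)$. Hence the support function of $\Sigma(z)-\Sigma(z)$ at $h$ is at least $\tau$, that is, $\Sigma(z)-\Sigma(z)\supset\tau M(z)^\circ$. Together with~\eqref{eq:engulf}, this gives
\begin{equation}\label{eq:low}
|\Sigma(z)|\ge(\tau/8)^d|M(x)^\circ|\qquad\text{for }z\in x+\tfrac14M(x).
\end{equation}

\smallskip\noindent\emph{Step 3: packing.} Let $\zeta=1/(9\rho)$, and let $x_1,\dots,x_n\in K$ be such that the sets $x_j+\zeta M(x_j)$ are disjoint. These sets lie in $\frac32D$. By~\eqref{eq:low} and the Bourgain--Milman inequality, the part of $\Omega$ above each of them has volume at least $(c\zeta\tau)^dv_d^2$. Hence $n\le(C\rho/\sqrt\tau)^d$ by~\eqref{eq:up}. Take a maximal such family. For any $t\in K$, the set $t+\zeta M(t)$ meets some $x_j+\zeta M(x_j)$. Then $M(t)\subset8M(x_j)$ by~\eqref{eq:engulf}, so $t\in x_j+\rho^{-1}M(x_j)$. The sets $K\cap(x_j+\rho^{-1}M(x_j))$ are the desired cells.
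\end{proof}

\subsection{Bounds on a cell}

Fix a $(\Lambda_0,\rho)$-cell $Z$ with center $x$, and set
\[
H_x:=\widehat H(x)-E(x),\qquad S:=(1+|H_x|/\tau)^{1/2}.
\]
Note that $S\ge1$ and $S\psi_x=\psi_x$. Let $V(h):=\widehat G(h)-\ps{\psi_x,\widehat G(h)\psi_x}$ under Assumption~\ref{A}, and $V(h):=G(h)$ under Assumption~\ref{B}. We define the real number $e(h)$ by
\[
\fh(h):=\widehat H(x+h)-E(x+h)=H_x+V(h)-e(h).
\]
For $t=x+h\in Z$, we claim that
\begin{equation}\label{eq:form}
\|S^{-1}V(h)S^{-1}\|\le\tau/\rho,\qquad|e(h)|\le\tau/\rho.
\end{equation}
Under Assumption~\ref{B}, we have $\|V(h)\|\le\tau/\rho$, and $s\mapsto e(sh)$ is $\tau/\rho$-Lipschitz on $[0,1]$ by the Hellmann--Feynman formula. Under Assumption~\ref{A}, the function $e(h)=\inf\sigma(H_x+V(h))$ is concave and nonpositive on $\R^d$, and vanishes at $0$. The cell condition therefore gives $e(\pm\rho h)\ge-\tau$, that is, $\tau S^2\pm\rho V(h)\ge0$. Concavity gives $e(h)\ge-\tau/\rho$, and the claim follows.

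Under Assumption~\ref{A}, we have $\fh(h)=\tau S^2+V(h)-\tau-e(h)$, so~\eqref{eq:form} yields
\begin{equation}\label{eq:equiv}
0\le\fh(h)\le\tfrac32\tau S^2,\qquad\tau S^2\le2(\fh(h)+\tau),\qquad1\le\|S\psi_t\|^2\le2.
\end{equation}
Since $\fh(h)\psi_t=0$, it follows that
\begin{equation}\label{eq:energy}
\|S(\vp-\psi_t)\|\le\theta\le\tfrac12\quad\Longrightarrow\quad\frac{\ps{\vp,\fh(h)\vp}}{\|\vp\|^2}\le6\Lambda_0^2\gamma\theta^2.
\end{equation}
For such a $\vp$, and under either assumption,
\begin{equation}\label{eq:dm}
\|\Gamma_\vp-P(t)\|_2\le4\Lambda_0\theta,\qquad\|P(x)-P(t)\|_2\le2\Lambda_0.
\end{equation}
Under Assumption~\ref{A} this follows from~\eqref{eq:bath}, \eqref{eq:energy} and $\ps{\psi_x,\fh(h)\psi_x}=-e(h)$. Under Assumption~\ref{B} all these projections have rank one, and the two norms are at most $\sqrt2\,\theta$ and $\sqrt2$.

\subsection{Polynomial approximation on a cell}

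Let $0<\eta\le1/4$. We say that $Z$ has \emph{type} $(\nu,m)$ if there are polynomial maps $\Phi_1,\dots,\Phi_\nu:\R^d\to D(S)$ of degree at most $m$ such that, for each $t\in Z$, some $\vp\in\Span(\Phi_i(t))_{i=1}^\nu$ satisfies $\|S(\vp-\psi_t)\|\le\eta$.

\begin{lemma}[Small cells]\label{lem:small}
A $(1,40)$-cell has type $(1,m)$ with $m\le C\log(1/\eta)$. On such a cell, the Taylor series of $|\psi_t\rangle\langle\psi_t|$ at the center converges.
\end{lemma}

\begin{proof}
Here $\tau=\gamma$. On the circle $|z|=\gamma/2$, we have $\|S(z-H_x)^{-1}S\|\le4/\gamma$. By~\eqref{eq:form}, the homogeneous polynomials
\[
\cT_j(h):=\frac1{2\pi i}\oint_{|z|=\gamma/2}(z-H_x)^{-1}\big(V(h)(z-H_x)^{-1}\big)^j\,dz
\]
satisfy $\|S\cT_j(h)S\|\le2\cdot10^{-j}$ when $t=x+h\in Z$. Their sum is the spectral projection of $H_x+V(h)$ for the disc. It is within $2/9$ of $|\psi_x\rangle\langle\psi_x|$, so it has rank one, and it equals $|\psi_t\rangle\langle\psi_t|$ because $|e(h)|<\gamma/2$. In particular $|\ps{\psi_t,\psi_x}|\ge1/2$. With $\Phi(t):=\sum_{j\le m}\cT_j(h)\psi_x$, the vector $\vp=\Phi(t)/\ps{\psi_t,\psi_x}$ satisfies $\|S(\vp-\psi_t)\|\le10^{-m}$.
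\end{proof}

The next proposition is the central step. Its bounds do not depend on $d$.

\begin{proposition}[Large cells]\label{prop:large}
A $(\Lambda_0,2)$-cell has type $(\nu,m)$ with
\[
\nu\le C^{\Lambda_0^2}\log(1/\eta),\qquad m\le C\Lambda_0\big(\Lambda_0+\log(1/\eta)\big).
\]
\end{proposition}

\begin{proof}
Set $\delta:=1/(6\Lambda_0)$ and $p:=\lceil6\Lambda_0\rceil$. For $(h,e)\in\R^d\times\R$, define
\begin{align*}
T(h,e)&:=\tfrac2{3\tau}S^{-1}(H_x+V(h)-e)S^{-1},&a&:=1&&\text{under Assumption~\ref{A}},\\
T(h,e)&:=Y^*Y,\quad Y:=\tfrac1{2\tau}(H_x+V(h)-e)S^{-2},&a&:=2&&\text{under Assumption~\ref{B}}.
\end{align*}
This is a polynomial of degree at most two in $(h,e)$, with bounded coefficients. Fix $t=x+h\in Z$. For $s\in[0,1]$, write
\[
\fh_s:=\fh(sh),\qquad T_s:=T(sh,e(sh)),\qquad\psi^s:=\psi_{x+sh},\qquad u_s:=S^a\psi^s.
\]
Then $\Ker T_s=\CC u_s$, $\|u_s\|\ge1$ and $u_0=\psi_x$. We denote by $\angle$ the angle between complex lines, which is a distance. We first prove that
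\begin{equation}\label{eq:spec}
\sigma(T_s)\subset\{0\}\cup[\delta^2,1],\qquad\|u_s\|\le2,
\end{equation}
and that there are $0=s_0<\dots<s_p=1$, depending on $h$, such that
\begin{equation}\label{eq:angle}
\angle(u_{s_{i-1}},u_{s_i})\le\pi/6,\qquad1\le i\le p.
\end{equation}

\smallskip\noindent\emph{Step 1: Assumption~\ref{A}.} By~\eqref{eq:equiv}, we have $0\le T_s\le1$ and $\|u_s\|^2\le2$. On the orthogonal complement of $\psi^s$ we have $\fh_s\ge\gamma$, hence $\tau S^2\le4\Lambda_0^2\fh_s$ as forms. Thus $T_s\ge1/(6\Lambda_0^2)$ on a subspace of codimension one. By the min-max principle the same holds on $u_s^\perp$, which proves~\eqref{eq:spec}.

Let $v(s):=\ps{\psi^s,V(h)\psi^s}$. This is the derivative of the concave function $s\mapsto e(sh)$, which is analytic near $[0,1]$ because of the gap. So $v$ is continuous and nonincreasing. Moreover $v(0)=0$, and $v(1)\ge-\tau$ by~\eqref{eq:form} and~\eqref{eq:equiv}. The identity
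\[
\ps{\psi^s,\fh_{s'}\psi^s}+\ps{\psi^{s'},\fh_s\psi^{s'}}=(s'-s)\big(v(s)-v(s')\big),
\]
in which both terms on the left are nonnegative, gives
\[
\sin^2\angle(u_s,u_{s'})\le6\Lambda_0^2\ps{u_s,T_{s'}u_s}\le4\Lambda_0^2\,(s'-s)\,\frac{v(s)-v(s')}\tau.
\]
Choose the $s_i$'s so that $s-v(s)/\tau$ increases by the same amount on each interval. This amount is at most $2/p$, so the right-hand side is at most $4\Lambda_0^2/p^2\le1/4$. This proves~\eqref{eq:angle}.

\smallskip\noindent\emph{Step 2: Assumption~\ref{B}.} Let $Y_s:=\fh_sS^{-2}/(2\tau)$. We have $\|\fh_s-\fh_{s'}\|\le\tau|s-s'|$ and $\fh_0=H_x$. Hence $\|Y_s\|\le1$ and $\|Y_s-Y_{s'}\|\le|s-s'|/2$. Moreover,
\[
\tau\|S^2\vp\|\le\|H_x\vp\|+\tau\|\vp\|\le\|\fh_s\vp\|+2\tau\|\vp\|.
\]
For $\vp=\psi^s$, this gives $\|u_s\|\le2$. For $\vp\perp\psi^s$, the right-hand side is at most $3\Lambda_0\|\fh_s\vp\|$. So $T_s\ge\delta^2$ on a subspace of codimension one, and~\eqref{eq:spec} follows. Finally,
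\[
\sin\angle(u_s,u_{s'})\le\frac{\|Y_{s'}u_s\|}{\delta\|u_s\|}\le3\Lambda_0|s-s'|,
\]
and~\eqref{eq:angle} holds with $s_i=i/p$.

\smallskip\noindent\emph{Step 3: filtering.} Let $F$ be the Chebyshev polynomial of degree $p$ of the interval $[\delta^2,1]$, normalized by $F(0)=1$. On this interval,
\[
|F|\le2\Big(\frac{1-\delta}{1+\delta}\Big)^p\le2e^{-2p\delta}\le\frac13.
\]
By~\eqref{eq:spec}, applying $F(T_s)$ to a vector divides the tangent of its angle with $u_s$ by at least three. If $\angle(w,u_{s_{i-1}})\le\pi/6$, then $\angle(w,u_{s_i})\le\pi/3$ by~\eqref{eq:angle}, and therefore $\angle(F(T_{s_i})w,u_{s_i})\le\pi/6$. The errors thus do not accumulate. With $r:=\lceil\log_3(2/\eta)\rceil$, the vector
\begin{equation}\label{eq:product}
w:=F(T_1)^rF(T_{s_p})\cdots F(T_{s_1})\psi_x
\end{equation}
is nonzero and satisfies $\tan\angle(w,u_1)\le3^{-r}\le\eta/2$. Since $\|u_1\|\le2$, a multiple $\vp$ of $S^{-a}w$ satisfies
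\[
\|S(\vp-\psi_t)\|\le\|S^a(\vp-\psi_t)\|\le\eta.
\]

\smallskip\noindent\emph{Step 4: counting.} The numbers $s_i$ and $e_i:=e(s_ih)$ are not polynomial in $h$, so we regard them as independent variables, keeping $s_p=1$. Then~\eqref{eq:product} defines one polynomial map of $(h,s_1,\dots,s_{p-1},e_1,\dots,e_p)$, the same for all $t\in Z$. Its degree is at most $m:=2p(p+r)$ in $h$, at most $2p(r+1)$ in $e_p$, and at most $2p$ in each remaining variable. Expand $S^{-a}w$ in monomials of the $s_i$'s and $e_i$'s, and call the coefficients $\Phi_1(t),\dots,\Phi_\nu(t)$. They are polynomials of degree at most $m$ in $t$, their span contains $\vp$, and $\nu\le(2p+1)^{2p}(r+1)$.
\end{proof}

\subsection{Upper bounds}

We cover $K$ as follows.
\begin{itemize}
\item If $\ell\ge d$, we set $\Lambda_0=1$ and use at most $(C\Lambda)^d$ cells with $\rho=40$.
\item If $\ell<d$, we set $\Lambda_0=\min(\Lambda,\sqrt d)$ and $\rho=2$. We use the single cell $K$ if $\Lambda\le\sqrt d$, and at most $(C\Lambda/\sqrt d)^d$ cells otherwise.
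\end{itemize}
We take $\eta:=\ep^2/(18\Lambda_0^2)$. Let $(\nu,m)$, with $m\ge1$, be the type given by Lemma~\ref{lem:small} or Proposition~\ref{prop:large}. We claim that
\begin{equation}\label{eq:count}
(\text{number of cells})\times Cd\,\nu^2\cN(2m)\le\cN(C'q),
\end{equation}
where $C'$ depends only on $C$. If $\ell\ge d$, the left-hand side is at most $(C\Lambda)^d\cN(m')$ for an integer $m'$ with $d\le m'\le C\ell$, and~\eqref{eq:absorb} gives the claim. If $\ell<d$, then $\log(1/\eta)\le C(\Lambda_0+\ell)\le Cd$. Take an integer $m'$ with
\[
\max(2m,\Lambda_0^2)\le m'\le C\Lambda_0(\Lambda_0+\ell).
\]
Each cell contributes at most $C^{\Lambda_0^2}d^3\cN(m')$. As $\Lambda_0^2\le\min(d,m')$, this is at most $\cN(Cm')$ by~\eqref{eq:absorb}. This settles the case $\Lambda\le\sqrt d$. Otherwise $m'\ge d$, so~\eqref{eq:absorb} also absorbs the number of cells, and the final degree is at most $C\Lambda m'/\sqrt d\le Cq$.

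It remains to bound the number of points in each cell by $Cd\,\nu^2\cN(2m)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a cell $Z$. The maps $t\mapsto\Gamma(\Phi_i(t),\Phi_j(t))$ are polynomials of degree at most $2m$ in $t\in\R^d$. Their coefficients span a space $U$ of Hilbert--Schmidt operators with $\dim U\le\nu^2\cN(2m)$. By~\eqref{eq:dm}, we have $\dist(P(t),U)\le4\Lambda_0\eta\le\ep^2/2$ on $Z$.

Let $d'$ be the dimension of $Z$, and let $y_0,\dots,y_{d'}\in Z$ span a simplex of maximal volume. The barycentric coordinates $\beta_i(t)$ of any $t\in Z$ satisfy $|\beta_i(t)|\le1$. Set
\[
f(t):=P(t)-\sum_{i=0}^{d'}\beta_i(t)P(y_i).
\]
By~\eqref{eq:dm}, $\|f(t)\|_2\le2(d+2)\Lambda_0\le6d^{3/2}$. Moreover, $f(t)$ is within distance $\ep^2/2$ of $U+\Span(P(y_i))_i$. We select points $t_1,t_2,\dots$ in $Z$ as long as we can find one at which $f$ is at distance more than $\ep$ from the span of its previous values. By Lemma~\ref{lem:det}, the selection stops after at most $Cd\,\nu^2\cN(2m)$ steps.

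Every $f(t)$ is then within $\ep$ of a combination $\sum_jc_jf(t_j)$. The $c_j$'s can be taken real, because all these operators are self-adjoint. Hence $P(t)$ is within $\ep$ of
\[
\sum_i\beta_i(t)P(y_i)+\sum_jc_j\Big(P(t_j)-\sum_i\beta_i(t_j)P(y_i)\Big).
\]
This formula is exact when $P$ is replaced by an affine function, which gives the two constraints on the weights. We conclude by~\eqref{eq:count}, taking the points $y_i$ and $t_j$ of all the cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ritz}]
Consider the $t_j$'s lying in a given cell, in their original order. Set $f_j:=S\psi_{t_j}$ and $\theta:=\ep/(3\Lambda_0)$. We have $1\le\|f_j\|\le\sqrt2$. Each $f_j$ is within $\eta=\theta^2/2$ of the span of the coefficients of the $S\Phi_i$'s, which has dimension at most $\nu\cN(m)$.

Suppose that $f_j$ is within $\theta$ of the span of its predecessors. There is then $\vp\in\Span(\psi_{t_i})_{i<j}\subset\bigwedge^kW_{j-1}$ with $\|S(\vp-\psi_{t_j})\|\le\theta$. Since $E_{j-1}(t_j)$ is the minimum of the Rayleigh quotient on $\bigwedge^kW_{j-1}$, we get from~\eqref{eq:energy} that $E_{j-1}(t_j)-E(t_j)\le\gamma\ep^2$, contrary to the hypothesis. So Lemma~\ref{lem:det} applies, and the cell contains at most $C\nu\cN(m)$ of the points. We conclude by~\eqref{eq:count}.
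\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Write $t_{n+1}=t$. Say that $t_{j+1}$ fails if $E_j(t_{j+1})-E(t_{j+1})>\gamma\ep^2$, and let $\pi_j$ be the probability of this event. Removing points can only increase the reduced energy. Hence $\pi_j$ is nonincreasing, and the failing points form a sequence to which Theorem~\ref{thm:ritz} applies. Therefore $n\pi_n\le\sum_{j=1}^n\pi_j\le\cN(Cq)$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:models}]
In $L^2(\mu)$ we have $B_t=e^{it\cdot x}Be^{-it\cdot x}$, so~\eqref{eq:model} is the Poincar\'e inequality with constant $\sigma^2$. For the Gaussian law it is classical. For the exponential model, let $\vp$ be bounded and $C^1$ with bounded gradient, and set $g(r):=\vp(r\omega)-\vp(0)$. An integration by parts gives
\[
\int_0^\infty|g|^2e^{-2r/\sigma}dr=\sigma\operatorname{Re}\int_0^\infty\bar gg'e^{-2r/\sigma}dr.
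\]
By the Cauchy--Schwarz inequality and averaging over $\omega$, we get $\|\vp-\vp(0)\|\le\sigma\|\nabla\vp\|$. This implies the Poincar\'e inequality, which extends to $D(B)$ by closure.

In the Fock model, $B_t\vp_t=0$ by inspection. On the second summand, which has codimension one, $\|B_t\vp\|\ge(\theta^{-1}-1)\|\vp\|=\|\vp\|/\sigma$. The min-max principle gives~\eqref{eq:model}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ham}]
For Assumption~\ref{B}, we take the unit ball as $K$, and
\begin{equation}\label{eq:dirac}
H(t):=\begin{pmatrix}1/\sigma&B_t^*\\ B_t&-1/\sigma\end{pmatrix}\qquad\text{on }\cH\oplus(\CC^d\otimes\cH).
\end{equation}
Then $\|G(t)\|=|t|$ and $H(t)^2=\sigma^{-2}+(B_t^*B_t\oplus B_tB_t^*)$. The operator $H(t)$ equals $1/\sigma$ on $\Ker B_t$ and $-1/\sigma$ on $\Ker B_t^*$, while $|H(t)|\ge\sqrt2/\sigma$ on the orthogonal complement of these spaces. So $1/\sigma$ is a simple eigenvalue, with eigenvector $(\vp_t,0)$ and gap at least $\gamma:=(\sqrt2-1)/\sigma\ge2/\Lambda$. It remains to project the given subspace onto the first component.

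For Assumption~\ref{A}, let $r:=72$ and $A:=(B^*B+r^2)^{1/2}$. Define bounded operators by
\[
H^0:=-r^2A^{-2},\qquad\ps{A\vp,G(y)A\vp}:=-2\operatorname{Re}\ps{y\otimes\vp,B\vp},\quad\vp\in D(B).
\]
Then $\|G(y)\|\le|y|/r$. For $|t|\le1$, set $w:=1-|t|^2/r^2$ and $y:=t/w$. These points $y$ fill a ball $K$ of radius less than $2$. Expanding the square shows that
\[
\ps{A\vp,(1+wH(y))A\vp}=\|B_t\vp\|^2.
\]
The ground state of $H(y)$ is therefore $A\vp_t$. For $\vp\perp\vp_t$, we have
\[
\|A\vp\|\le\|B_t\vp\|+2r\|\vp\|\le3\Lambda\|B_t\vp\|.
\]
By the min-max principle, the gap is at least $\gamma:=(3\Lambda)^{-2}$, and $4\|G(y)\|\le1/9=\Lambda^2\gamma$. Finally, $\|A\vp_t\|^2=|t|^2+r^2\le2r^2$ and $\|A^{-1}\|\le1/r$, so it remains to apply $A^{-1}$ to the given subspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\sigma=\Lambda/72$ and $m:=\lfloor c_0q\rfloor$, where $c_0$ is a small absolute constant. We may assume that $m\ge1$. By Lemma~\ref{lem:ham}, and since $2\ep^2\le\ep/2$, it suffices to find a model in which any subspace $U$ with $\dist(\vp_t,U)^2\le\ep/2$ for all $|t|\le1$ has dimension at least $\cN(m)$.

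Let $\xi$ be a probability measure on the unit ball, let $\Pi$ be a contraction from $\cH$ to a Hilbert space, and set $\Theta:=\int|\Pi\vp_t\rangle\langle\Pi\vp_t|\,d\xi(t)$. Splitting the trace between $\Pi U$ and its orthogonal complement gives $\tr\Theta\le\|\Theta\|\dim U+\ep/2$. Hence
\begin{equation}\label{eq:trace}
\tr\Theta\ge\ep\quad\Longrightarrow\quad\dim U\ge\frac{\tr\Theta}{2\|\Theta\|}.
\end{equation}
We write $q=q_1+q_2$, with $q_1:=\Lambda\min(\Lambda,\sqrt d)$ and $q_2:=\Lambda\ell$.

\smallskip\noindent\emph{Case $m\le d/100$.} Let $\xi$ be uniform on the unit sphere. We use the Gaussian model if $q_1\ge q_2$, and the Fock model otherwise. For $|t|=|s|=1$,
\[
\ps{\vp_t,\vp_s}=\sum_{n\ge0}p_n\,(t\cdot s)^n,
\]
with respectively $p_n=e^{-\sigma^2}\sigma^{2n}/n!$ and $p_n=(1-\theta^2)\theta^{2n}$. A partial isometry thus maps each $\vp_t$, $|t|=1$, to $\bigoplus_n\sqrt{p_n}\,t^{\otimes n}$. Let $\Pi$ be this map followed by the projection onto the levels $n\ge4m$, so that $\tr\Theta=\sum_{n\ge4m}p_n$.

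In the Gaussian model, $m\le2c_0\Lambda^2$. If $c_0$ is small, then $\sigma^2\ge8m\ge8$, and Chebyshev's inequality for the Poisson law gives $\tr\Theta\ge1/2$. In the Fock model, $m\le2c_0\Lambda\ell$. If $c_0$ is small, then $8m\le\sigma\ell$, and $\tr\Theta=\theta^{8m}\ge e^{-8m/\sigma}\ge\ep$. In both models, the Schur test for the Gram kernel gives
\[
\frac{\|\Theta\|}{\tr\Theta}\le\int(t\cdot s)^{4m}d\xi(s)=\prod_{i=0}^{2m-1}\frac{1+2i}{d+2i}\le\Big(\frac{4m}d\Big)^{2m}.
\]
By~\eqref{eq:trace} and $d\ge100m$,
\[
\dim U\ge\frac12\Big(\frac d{4m}\Big)^{2m}\ge\Big(\frac{3d}m\Big)^m\ge\Big(\frac{e(d+m)}m\Big)^m\ge\cN(m).
\]

\smallskip\noindent\emph{Case $m>d/100$.} Let $\xi$ be uniform on the unit ball. We use the Gaussian model if $q_1\ge q_2$, and the exponential model otherwise. Let $g$ be the density of $\mu$, which is radially decreasing. For $\beta>0$, let $\Pi$ be the multiplication by $\min(1,\beta/g)^{1/2}$. By Plancherel's formula,
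\[
\tr\Theta=\int_{\R^d}\min(g,\beta),\qquad\|\Theta\|\le(2\pi)^d\beta/v_d.
\]
We recall that $v_d\ge(2/\sqrt d)^d$. In the Gaussian model, take $\beta=g(0)=(2\pi\sigma^2)^{-d/2}$. Then $\tr\Theta=1$, and~\eqref{eq:trace} gives $\dim U\ge\frac12(\sigma/(2\sqrt d))^d$.

In the exponential model, take for $\beta$ the value of $g$ at the radius $\sigma\ell/2$. The outside of the ball of this radius contributes $e^{-\ell}=\ep$ to $\tr\Theta$, and the inside contributes $\beta v_d(\sigma\ell/2)^d$. So~\eqref{eq:trace} gives $\dim U\ge\frac12(\sigma\ell/(\pi d))^d$.

In both models, $\dim U\ge(cq/d)^d$ with $c$ independent of $c_0$. Since $\cN(m)\le(e(d+m)/d)^d\le(300m/d)^d$, we conclude by taking $c_0\le c/300$.
\end{proof}

\subsection{Standard perturbation theory}

We recall from~\cite[Lemma 2.2]{Ball} that if $\xi$ is the uniform probability on the unit sphere, then
\begin{equation}\label{eq:cap}
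\xi(\{t:t\cdot x\ge b\})\le e^{-db^2/2},\qquad|x|\le1,\quad0<b<1.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:std}]
The upper bound follows from Lemmas~\ref{lem:cover} and~\ref{lem:small}.

For the lower bound, take the exponential model with $\sigma=\Lambda/72$, and the unit ball as $K$. For Assumption~\ref{B} we use~\eqref{eq:dirac}. For Assumption~\ref{A} we use the affine family of forms $H(t)=B_t^*B_t-|t|^2$, for which $E(t)=-|t|^2$ on $\R^d$ and~\eqref{eq:A} holds with $\gamma=\sigma^{-2}$. In both cases $P(t)$ projects onto $\vp_t$. So $s\mapsto\ps{\vp_x,P(x+sh)\vp_x}$ is the characteristic function of $h\cdot(X-X')$, where $X$ and $X'$ are independent with law $\mu$. By Jensen's inequality, its Taylor coefficient of order $2j$ has modulus at least
\[
\frac{\mathbb E(h\cdot X)^{2j}}{(2j)!}=\Big(\frac\sigma2\Big)^{2j}\mathbb E(h\cdot\omega)^{2j}.
\]
Convergence at $s=1$ therefore forces $|h|\le2/\sigma$. Comparing volumes gives $n_{\rm std}\ge(\sigma/2)^d$.

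The matrices~\eqref{eq:arrow} have $\|G(t)\|=|t|$. Their lowest eigenvalue is $\frac12-(\frac14+|t|^2)^{1/2}\le0$, and all the others are at least $1$. The upper left entry of $P(t)$ is $\frac12+\frac12(1+4|t|^2)^{-1/2}$. Along $x+s(t-x)$, it has two conjugate singularities, with $|s|^2=(1+4|x|^2)/(4|t-x|^2)$. If $|t|=1$, convergence at $s=1$ thus requires $t\cdot x\ge3/8$. By~\eqref{eq:cap}, we get $n_{\rm std}\ge e^{9d/128}\ge e^{d/15}$.
\end{proof}

\section{Conclusion}

For affine families with a uniform gap on a convex set, under Assumption~\ref{A} or~\ref{B}, the worst-case number of eigenmodes needed by a multipoint approximation is the dimension of a space of polynomials of degree of order $\Lambda(\min(\Lambda,\sqrt d)+\log(1/\ep))$. At fixed $\Lambda$ and $\ep$, using the known eigenmodes together costs polynomially many points in $d$, while convergent expansions around one point at a time can cost exponentially many. For the lowest eigenvalues, the reduced basis method attains the upper bound whatever the order of enrichment.

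We did not optimize the absolute constants, and the lower bounds concern specially built families. Identifying the physical Hamiltonians for which a smaller degree suffices, and treating self-consistent problems, remain open.

\begin{thebibliography}{99}

\bibitem{AS} R.~Andreev and C.~Schwab, \emph{Sparse tensor approximation of parametric eigenvalue problems}, in Numerical Analysis of Multiscale Problems, Springer, 2012.

\bibitem{AGM} S.~Artstein-Avidan, A.~Giannopoulos and V.~D. Milman, \emph{Asymptotic Geometric Analysis, Part I}, AMS, 2015.

\bibitem{AFM} S.~Arya, G.~D. da~Fonseca and D.~M. Mount, \emph{Economical convex coverings and applications}, SIAM J. Comput. 53 (2024).

\bibitem{BC} M.~Bachmayr and A.~Cohen, \emph{Kolmogorov widths and low-rank approximations of parametric elliptic PDEs}, Math. Comp. 86 (2017).

\bibitem{Ball} K.~Ball, \emph{An elementary introduction to modern convex geometry}, in Flavors of Geometry, Cambridge University Press, 1997.

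\bibitem{BKS} S.~Boixo, E.~Knill and R.~D. Somma, \emph{Eigenpath traversal by phase randomization}, Quantum Inf. Comput. 9 (2009).

\bibitem{CXS} H.-T. Chiang, G.~Xu and R.~D. Somma, \emph{Improved bounds for eigenpath traversal}, Phys. Rev. A 89 (2014), 012314.

\bibitem{CD} A.~Cohen and R.~DeVore, \emph{Approximation of high-dimensional parametric PDEs}, Acta Numer. 24 (2015).

\bibitem{DPW} R.~DeVore, G.~Petrova and P.~Wojtaszczyk, \emph{Greedy algorithms for reduced bases in Banach spaces}, Constr. Approx. 37 (2013).

\bibitem{DML} G.~Duan, C.~Mo and D.~Luo, \emph{Scaling theory for learning low-energy quantum subspaces}, arXiv:2609.33777.

\bibitem{DGS} G.~Dusson, L.~Garrigue and B.~Stamm, \emph{A multipoint perturbation formula for eigenvalue problems}, arXiv:2305.08151.

\bibitem{Frame} D.~Frame, R.~He, I.~Ipsen, D.~Lee, D.~Lee and E.~Rrapaj, \emph{Eigenvector continuation with subspace learning}, Phys. Rev. Lett. 121 (2018), 032501.

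\bibitem{GS} L.~Garrigue and B.~Stamm, \emph{On reduced basis methods for eigenvalue problems, and on its coupling with perturbation theory}, arXiv:2408.11924.

\bibitem{Herbst} M.~F. Herbst, B.~Stamm, S.~Wessel and M.~Rizzi, \emph{Surrogate models for quantum spin systems based on reduced order modeling}, arXiv:2110.15665.

\bibitem{HN} F.~Hrobat and Y.~Nakatsukasa, \emph{Solving a sequence of eigenvalue problems using snapshot and row subsampling}, arXiv:2610.19326.

\bibitem{Huang} H.-Y. Huang, R.~Kueng, G.~Torlai, V.~V. Albert and J.~Preskill, \emph{Provably efficient machine learning for quantum many-body problems}, Science 377 (2022).

\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1995.

\bibitem{Konig} S.~K\"onig, A.~Ekstr\"om, K.~Hebeler, D.~Lee and A.~Schwenk, \emph{Eigenvector continuation as an efficient and accurate emulator for uncertainty quantification}, Phys. Lett. B 810 (2020), 135814.

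\bibitem{LZ} Y.~Li and G.~Zhang, \emph{Nearly optimal Kolmogorov widths under holomorphic mappings}, arXiv:2608.05581.

\bibitem{LT} L.~Lin and Y.~Tong, \emph{Optimal polynomial based quantum eigenstate filtering with application to solving quantum linear systems}, Quantum 4 (2020), 361.

\bibitem{NNR} M.~Nasz\'odi, F.~Nazarov and D.~Ryabogin, \emph{Fine approximation of convex bodies by polytopes}, Amer. J. Math. 142 (2020).

\bibitem{OR} M.~Ohlberger and S.~Rave, \emph{Reduced basis methods: success, limitations and future challenges}, arXiv:1511.02021.

\bibitem{Pol21} \'E.~Polack, G.~Dusson, B.~Stamm and F.~Lipparini, \emph{Grassmann extrapolation of density matrices for Born--Oppenheimer molecular dynamics}, J. Chem. Theory Comput. 17 (2021).

\bibitem{Pol20} \'E.~Polack, A.~Mikhalev, G.~Dusson, B.~Stamm and F.~Lipparini, \emph{An approximation strategy to compute accurate initial density matrices for repeated self-consistent field calculations at different geometries}, Mol. Phys. 118 (2020).

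\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{SK} P.~Sirkovi\'c and D.~Kressner, \emph{Subspace acceleration for large-scale parameter-dependent Hermitian eigenproblems}, SIAM J. Matrix Anal. Appl. 37 (2016).

\bibitem{Sri} A.~Srivastava, \emph{On the optimality of reduced-order models for band structure computations: a Kolmogorov $n$-width perspective}, arXiv:2604.04338.

\bibitem{SZ} B.~Stamm and Z.~Zeng, \emph{Model order reduction for parametric Hermitian eigenvalue problems: local high-order approximation with Taylor-reduced basis method}, arXiv:2603.14620.

\end{thebibliography}

\end{document}
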